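\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Worst-Case Limits of Mixup Relabeling\\ via Intrusion-Free Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixup trains a classifier on convex combinations of data points, and relabeling methods such as GenLabel aim to give these mixed points their true labels. We determine how many samples can be saved when this aim is fully achieved. The learner sees the true class of every convex combination of at most $m$ training points, and the ground truth is assumed only to have margin $\delta$. In a ball of $\R^d$, with $d\ge2$ fixed and $\delta\to0$, vanilla training needs $\Theta(\delta^{-d})$ samples. For bounded input densities and $m\le d$, perfect relabeling lowers this to $\Theta(\delta^{-(d-m+1)/m})$. Our main result is that almost all of this gain disappears in the worst case over input distributions. Pairwise mixup needs $\delta^{-(d-O(\log d))}$ samples, and the exponent remains $(1-o(1))d$ if and only if $m=o(d)$. The reason is a dimension-free Ramsey-type theorem. For $0<\eps<1$, every set of $n$ points with diameter at most $1$ and pairwise distances at least $10^4\delta/\eps^2$ contains $n^{1-\eps}\delta^{O(\log\log(1/\delta))}$ points, none of which is closer than $\delta$ to a segment between two others. This limits the worst-case benefit of relabeling on every bounded input domain.
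\end{abstract}

\section{Introduction}

Mixup~\citep{zhang2018} augments a training set with convex combinations of its points, and labels each combination by interpolating the labels. The interpolated label can be wrong. In particular, a mixed point may land among the data of another class, which \citet{guo2019} call \emph{manifold intrusion}.

\citet{sohn2022} proposed to keep such points and correct their labels. Their method, GenLabel, uses class-conditional generative models to estimate the true label of each mixed point. They argue that methods which avoid intruding points give up useful data. They report clear gains on many low-dimensional datasets and small gains on image datasets.

This suggests a question about all relabeling methods at once: \emph{if every mixed point received its true label, how many fewer samples would be needed?} There is reason to expect a large saving. A sample of size $n$ spans about $n^2$ segments, and $\delta^{-(d-1)}$ segments are enough to pass within $\delta$ of most of a $d$-dimensional ball. One may therefore hope that correct labels halve the dimension in the sample complexity. The two standard ways of keeping points away from each other's segments, random placement and convex position, both give order $\delta^{-(d-1)/2}$ points and support this hope.

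\subsection{Main contributions}

We study classification with margin $\delta$, with no other restriction on the ground truth. The learner has unlimited computation and receives the true class of every mix of at most $m$ training points. We show that the hope above is right for bounded densities and fails badly in general.

The starting point is that, once labels are correct, intrusion is the only way in which mixing helps. The worst-case sample complexity is governed by the size of the largest dataset that has no intrusion under any labeling (Proposition~\ref{prop:char}). Our results are as follows.

\begin{enumerate}
\item \textbf{Every separated dataset has a large intrusion-free subset} (Theorems~\ref{thm:pair} and~\ref{thm:many}). For pairwise mixing, a set of $n$ points with diameter at most $1$ and separation $10^4\delta/\eps^2$ has a subset of size $n^{1-\eps}\delta^{O(\log\log(1/\delta))}$ with no intrusion at distance $\delta$. The bound does not depend on the dimension.

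\item \textbf{On every bounded domain, perfect relabeling is worth little more than a constant factor in margin} (Corollary~\ref{cor:domain}). This is a worst-case statement for fixed $m$. It holds up to a power $1-\eps$ of the sample size and a factor quasi-polynomial in $1/\delta$.

\item \textbf{In a ball of $\R^d$, the worst-case exponent drops by a constant factor only when $m$ is of order $d$} (Theorem~\ref{thm:exp}). For pairwise mixup, it drops by at least $1$ and at most $8\log_2d$.

\item \textbf{For bounded densities and $m\le d$, the exponent is exactly $(d-m+1)/m$} (Theorem~\ref{thm:density}).
\end{enumerate}

Table~\ref{tab:main} collects the exponents. The upper bounds also hold for the adversarial error at radius $\delta/4$.

\begin{table}[t]
\centering
\caption{The exponent $a$ in the sample complexity $\delta^{-a+o(1)}$, for margin $\delta$ in a ball of $\R^d$, with $d\ge2$ fixed and $\delta\to0$. All mixed points carry their true labels.}
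\label{tab:main}
\smallskip
\begin{tabular}{lcc}
\toprule
Training data & Bounded density & Arbitrary distribution\\
\midrule
Vanilla ($m=1$) & $d$ & $d$\\
Pairwise mixup ($m=2$) & $(d-1)/2$ & between $d-8\log_2d$ and $d-1$\\
$m$-point mixup ($2\le m\le d$) & $(d-m+1)/m$ & between $d-\sqrt{2d(m-1)}-1$ and $d-m/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the open ball. The closed ball of diameter $1$ centered at the origin is $\BB^d$. A \emph{domain} is a nonempty compact set $\cX\subset\R^d$ of diameter at most $1$. A set is \emph{$a$-separated} if its distinct points are at distance at least $a$. The distance to the empty set is $+\infty$.

\paragraph{Tasks with margin}
Fix a number of classes $k\ge2$. A \emph{task with margin $\delta$} on $\cX$ consists of a probability measure $\mu$ on $\cX$ and a Borel ground truth $f:\R^d\to\{1,\dots,k\}$ that is constant on $B(x,\delta)$ for $\mu$-almost every $x$. The \emph{error} of a classifier $\hat f$ is $\mu\{\hat f\ne f\}$. Its \emph{adversarial error at radius $\rho$} is the $\mu$-measure of the set of $x$ such that $\hat f(x')\ne f(x)$ for some $x'$ with $\|x'-x\|\le\rho$.

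\paragraph{Mixup with perfect labels}
For a finite set or sequence $X$, let $\Mix_m(X)$ be the set of convex combinations of at most $m$ points of $X$. An \emph{$m$-point learner} receives an i.i.d.\ sample $X=(x_1,\dots,x_n)$ from $\mu$ and the restriction of $f$ to $\Mix_m(X)$. It may be randomized and may output any classifier. Thus $m=1$ is vanilla training, and $m=2$ is ordinary mixup with every label corrected.

Let $R_m(\cX,\delta,n)$ be the minimax expected error of $m$-point learners over tasks with margin $\delta$ on $\cX$. The \emph{sample complexity} is
\[
N_m(\cX,\delta)=\min\{n\ge1:\ R_m(\cX,\delta,n)\le1/10\}.
\]
All our upper bounds use the \emph{nearest mixed point rule}, which predicts the label of a closest point of $\Mix_m(X)$.

\paragraph{Intrusion-free sets}
A finite set $Y$ is \emph{$(m,\delta)$-intrusion-free} if
\[
\dist\bigl(y,\Mix_m(Y\setminus\{y\})\bigr)\ge\delta\qquad\text{for every }y\in Y.
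\]
Equivalently, under every labeling of $Y$, each point is at distance at least $\delta$ from all mixes of at most $m$ points from other classes. Let $I_m(\cX,\delta)$ be the largest size of such a subset of $\cX$. Then $I_1(\cX,\delta)$ is the usual packing number.

\section{Related works}

\paragraph{Relabeling mixed points}
Our question comes from \citet{sohn2022}. Their analysis treats the margin on toy datasets and a second-order approximation of the adversarial loss on Gaussian data. Mixed points are also relabeled in distillation, where a teacher network supplies the labels~\citep{beyer2022,medina2026}. Label queries on segments between examples go back to \citet{baum1991}, and for halfspaces they are closely related to the generalized comparisons of \citet{kane2018}. These two works concern structured targets. Classification by distance to lines through training points is the nearest feature line method of \citet{li1999}. We know of no earlier minimax bounds for correctly labeled mixup under a margin assumption alone.

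\paragraph{Theory of mixup and manifold intrusion}
Mixup with interpolated labels has been analyzed as a regularizer~\citep{carratino2020,zhang2021}, as a way to learn rare features~\citep{zou2023}, and as an estimator for Gaussian classes~\citep{oh2023}. The closest work in geometric terms is that of \citet{chidambaram2022}. They show that mixup fits a finite dataset, continuously at the data points, when no point lies on a segment involving another class. They also measure an approximate form of this condition on benchmarks. Intrusion-freeness is a quantitative version of their condition that does not refer to labels. We ask how large a dataset satisfying it can be.

\paragraph{Subsets in general position}
Finding a large subset with no three exactly collinear points is a classical problem; see \citet{payne2013} and \citet{balogh2018}. In fixed dimension, every sufficiently large set contains an angle close to $\pi$~\citep{erdos1983,dumitrescu2010}. Our condition for $m=2$ bounds the altitudes of all triangles from below, whereas Heilbronn's problem bounds their areas; see \citet{zakharov2022} for its higher-dimensional form.

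\paragraph{Tools from earlier work}
Restricting a set to a sphere in order to exclude convex combinations is the idea of \citet{behrend1946}. Our hierarchical clusterings come from the metric Ramsey theorem~\citep{bartal2005,mendel2007}, in the form proved by \citet{naor2012}. The upper bound for sets in convex position uses the projection argument of \citet{dudley1974} and \citet{bronshtein1975}. Proposition~\ref{prop:char} follows the standard leave-one-out and unseen-point arguments~\citep{haussler1994,ehrenfeucht1989}. The main new ingredient is a way to impose Behrend's restriction at all scales at small total cost.

\section{Failure of perfect relabeling on worst-case data}

We first reduce the learning problem to a geometric one. We then construct large intrusion-free sets and derive the sample complexity bounds. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Intrusion-free sets determine the sample complexity}

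\begin{proposition}\label{prop:char}
For every domain $\cX$, all integers $m,n\ge1$ and all $\delta>0$,
\[
\frac1{2e}\min\Bigl\{1,\frac{I_m(\cX,2\delta)-1}{n+1}\Bigr\}\ \le\ R_m(\cX,\delta,n)\ \le\ \frac{I_m(\cX,\delta)}{n+1}.
\]
In particular,
\begin{equation}\label{eq:NI}
I_m(\cX,2\delta)-2\ \le\ N_m(\cX,\delta)\ \le\ 10\,I_m(\cX,\delta).
\end{equation}
For $0\le\rho<\delta/2$, the nearest mixed point rule has expected adversarial error at most $I_m(\cX,\delta-2\rho)/(n+1)$ at radius $\rho$, on every task with margin $\delta$ on $\cX$.
\end{proposition}

\begin{remark}\label{rem:maxmargin}
The lower bound does not rely on an unnatural ground truth away from the data. Suppose $f$ must be the maximum-margin classifier, which gives each point the class of a nearest point in the support of $\mu$. If inputs may lie within $2\delta$ of $\cX$, the lower bound on $R_m$ still holds, with $4e$ in place of $2e$ and $I_m(\cX,4\delta)$ in place of $I_m(\cX,2\delta)$.
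\end{remark}

\subsection{Every separated dataset has a large intrusion-free subset}

We start with the construction that uses one sphere.

\begin{example}\label{ex:sphere}
Let $Y$ be a $\sqrt\delta$-separated subset of the boundary of $\BB^d$. For $y\in Y$, the unit vector $2y$ satisfies $\langle2y,y-x\rangle=\|y-x\|^2\ge\delta$ for all other $x\in Y$. Hence $Y$ is $(m,\delta)$-intrusion-free for every $m$. It can be chosen with $\Omega(\delta^{-(d-1)/2})$ points.
\end{example}

The curvature of one sphere gives no protection at spacings much below $\sqrt\delta$, and this costs half of the exponent. Our main theorem works at a spacing that is a constant multiple of $\delta$.

\begin{theorem}\label{thm:pair}
Let $0<\eps<1$, $K\ge10^4/\eps^2$ and $0<\delta\le1/K$, and put $L=\log(1/\delta)/\log K$. In any dimension $d$, every $K\delta$-separated set $X\subset\R^d$ of diameter at most $1$ has a $(2,\delta)$-intrusion-free subset $Y$ with
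\[
|Y|\ \ge\ \delta^{\,8\log_2(2L)}\,|X|^{1-\eps}.
\]
\end{theorem}

For fixed $K$, the first factor is $\delta^{O(\log\log(1/\delta))}$. If $K$ is a fixed power of $1/\delta$, the factor is polynomial in $\delta$. Some power of $\delta$ must be lost, since a segment holds about $1/(K\delta)$ separated points and only two of them can be kept.

The idea of the proof is the following. After discarding some points, $X$ splits into well-separated clusters at every scale $r$. Let $\phi_r(x)$ be the squared distance from $x$ to the center of its cluster. Fixing the value of $\phi_r$ at every scale would put every cluster on a sphere, but it would discard too many points. Now suppose $y$ is close to the segment from a near point $x$ to a far point $w$. To reach a contradiction, $\phi_r(w)$ only needs to agree with $\phi_r(y)$ in its \emph{leading} digits. The value $\phi_r(x)$ must agree with $\phi_r(y)$ to high precision, but the two are already close because $x$ is near $y$. It is therefore enough that they agree in their \emph{trailing} digits. We fix these two short blocks and leave the other digits free. The cost over all scales is $\delta^{8}$ for each block length, and $\log_2(2L)$ block lengths handle all triples.

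With more than two points in a mix, errors from several scales interact. In that case we fix all the digits and use an induction over the scales.

\begin{theorem}\label{thm:many}
Let $0<\eps<1$, $m\ge2$ and $q\ge2$. Put $K=3(18q/\eps)^{m-1}$, let $0<\delta\le1/K$, and put $T=12/(\eps\delta)$. In any dimension $d$, every $K\delta$-separated set $X\subset\R^d$ of diameter at most $1$ has an $(m,\delta)$-intrusion-free subset $Y$ with
\[
|Y|\ \ge\ T^{-1-\frac12\log_qT}\,|X|^{1-\eps}.
\]
\end{theorem}

\subsection{Perfect relabeling gives a limited worst-case gain on every domain}

Applying the two theorems to a largest packing of the domain compares relabeled mixup with vanilla training at a larger margin.

\begin{corollary}\label{cor:domain}
Let $\cX$ be a domain in any dimension and let $0<\eps<1$.
\begin{enumerate}
\item[(a)] If $K=10^4/\eps^2$ and $0<\delta\le1/(2K)$, then
\[
N_2(\cX,\delta)+2\ \ge\ (2\delta)^{8\log_2\log_2(1/\delta)}\Bigl(\frac{N_1(\cX,2K\delta)}{10}\Bigr)^{1-\eps}.
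\]
\item[(b)] If $m\ge2$, $K=3(36/\eps)^{m-1}$ and $0<\delta\le1/(2K)$, then
\[
N_m(\cX,\delta)+2\ \ge\ 2^{-\left(\log_2\frac{6}{\eps\delta}\right)^2}\Bigl(\frac{N_1(\cX,2K\delta)}{10}\Bigr)^{1-\eps}.
\]
\end{enumerate}
\end{corollary}

The domain may be a data manifold, a discrete set, or the image of a fixed feature map. For example, fix $m$, $\eps$ and $\delta$, and consider domains of growing dimension. If vanilla training at margin $2K\delta$ needs exponentially many samples, then so does perfectly labeled $m$-point mixup at margin $\delta$.

\subsection{Reducing the exponent by a constant factor requires mixing $\Omega(d)$ points}

Let $\underline a(d,m)$ and $\overline a(d,m)$ be the lower and upper limits of $\log N_m(\BB^d,\delta)/\log(1/\delta)$ as $\delta\to0$. By \eqref{eq:NI}, both equal $d$ when $m=1$.

\begin{theorem}\label{thm:exp}
Let $d\ge2$. For pairwise mixup,
\[
d-8\log_2d\ \le\ \underline a(d,2)\ \le\ \overline a(d,2)\ \le\ d-1.
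\]
For $2\le m\le d+1$,
\[
\max\Bigl\{\frac{d-1}2,\ d-\sqrt{2d(m-1)}-1\Bigr\}\ \le\ \underline a(d,m)\ \le\ \overline a(d,m)\ \le\ d-\frac m2.
\]
For $m\ge d+1$, both exponents equal $(d-1)/2$. Consequently, for a sequence $m=m(d)$, each of $\underline a(d,m)/d$ and $\overline a(d,m)/d$ tends to $1$ if and only if $m=o(d)$.
\end{theorem}

For pairwise mixup, the second display already gives an exponent above $(d-1)/2$ when $d\ge10$. At $d=100$ it gives more than $84$, while counting segments predicts $49.5$.

\begin{remark}
The smallest altitude of a triangle is the distance from its longest side to the opposite vertex. So $\BB^d$ contains at least $\delta^{-(d-8\log_2d)+o(1)}$ points such that each is at distance at least $\delta$ from every \emph{line} through two others. Our pairwise lower bounds therefore also hold when the mixing coefficient may leave $[0,1]$.
\end{remark}

\section{Analysis of perfect relabeling for bounded densities}

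The gain predicted by counting does occur when the input density is bounded above. No smoothness, lower bound on the density, or convexity of the support is needed.

\begin{theorem}\label{thm:density}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] Let $2\le m\le d$, $\Lambda>0$ and $0<\eps<1$. There is $C=C(d,\Lambda,\eps)$ with the following property. Let $0<\delta\le1$, and consider a task with margin $\delta$ on $\BB^d$ whose input density is at most $\Lambda$. If $n\ge C\delta^{-(d-m+1)/m}$, then the nearest mixed point rule has expected adversarial error at most $\eps$ at radius $\delta/4$.
\item[(b)] Let $1\le m\le d$. There are $\Lambda_0,c,\delta_0>0$, depending only on $d$, with the following property. If $0<\delta\le\delta_0$ and $n\le c\,\delta^{-(d-m+1)/m}$, then every $m$-point learner has expected error at least $1/4$ on some task with margin $\delta$ on $\BB^d$ whose input density is at most $\Lambda_0$.
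\end{enumerate}
\end{theorem}

Thus, for a fixed density bound $\Lambda\ge\Lambda_0$, correct labels on pairwise mixes lower the sample complexity from order $\delta^{-d}$ to order $\delta^{-(d-1)/2}$. In this setting the benefit of keeping intruding points, anticipated by \citet{sohn2022}, is a polynomial saving in samples.

\begin{remark}\label{rem:density}
Point masses are not needed to destroy this gain. For fixed $d\ge2$, pairwise learners still need $\delta^{-(d-8\log_2d)+o(1)}$ samples on tasks whose input density is at most $\delta^{-8\log_2d-o(1)}$.
\end{remark}

\section{Discussions}

\subsection{Mixing weights bounded away from zero}

The upper bound $d-m/2$ allows arbitrarily small mixing weights. For large $m$, such weights are necessary.

\begin{proposition}\label{prop:balanced}
Fix $d$ and $0<\tau\le1/2$. Suppose the learner receives the true labels only of those convex combinations of sample points whose nonzero weights are all at least $\tau$. Then its worst-case sample complexity for margin $\delta$ on $\BB^d$ is at least $\delta^{-(d-2)+o(1)}$ as $\delta\to0$.
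\end{proposition}

\subsection{Scope and open questions}

Our lower bounds concern ground truths restricted only by a margin, and relabeling that reveals only the class. They do not rule out larger gains for a parametric model, or for soft labels that encode information about distant regions. Our upper bounds assume correct labels on all mixes and do not count the cost of obtaining them. They show what an accurate generative model or teacher could deliver, and are not guarantees for a generative model fitted to the same sample.

We have not determined the worst-case exponent exactly for $2\le m\le d$. For pairs, the saving lies between $1$ and $8\log_2d$, and we do not know whether it is bounded as $d$ grows. For fixed $m\ge3$ our bound on the saving is $O(\sqrt d)$, so mixing three points might be substantially stronger than mixing two.

\section{Conclusion}

We studied mixup with perfect labels under a margin assumption. For bounded densities, pairwise mixing roughly halves the exponent of the sample complexity. In the worst case it lowers the exponent by only $O(\log d)$, and a constant-factor reduction requires mixing $\Omega(d)$ points. The obstacle is geometric and occurs in every domain: a separated dataset contains a large subset in which every point stays away from all mixes of the others.

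\appendix

\section{Proof of mathematical results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:char} and Remark~\ref{rem:maxmargin}}\label{app:char}

\paragraph{Upper bound}
Let $\delta'=\delta-2\rho>0$. Suppose $f$ is constant on $B(x,\delta)$ and $\dist(x,\Mix_m(X))<\delta'$. If $\|x'-x\|\le\rho$ and $z$ is a point of $\Mix_m(X)$ closest to $x'$, then $\|z-x'\|<\rho+\delta'$. Hence $\|z-x\|<\delta$ and $f(z)=f(x)$. The adversarial error of the nearest mixed point rule is therefore at most
\begin{equation}\label{eq:cover}
\mu\{x:\ \dist(x,\Mix_m(X))\ge\delta-2\rho\}.
\end{equation}
Draw $x_1,\dots,x_{n+1}$ independently from $\mu$. Call an index $i$ isolated if $x_i$ is at distance at least $\delta'$ from $\Mix_m(\{x_j:j\ne i\})$. The points with isolated indices are distinct and form an $(m,\delta')$-intrusion-free set. So at most $I_m(\cX,\delta')$ indices are isolated. By symmetry, the expectation of \eqref{eq:cover} is at most $I_m(\cX,\delta')/(n+1)$. Taking $\rho=0$ bounds $R_m$.

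\paragraph{Lower bound}
Let $Y=\{y_1,\dots,y_I\}\subset\cX$ be $(m,2\delta)$-intrusion-free, with $I=I_m(\cX,2\delta)$. We may assume $I\ge2$. Put $p=\min\{1/(I-1),1/(n+1)\}$. Let $\mu$ give mass $p$ to each of $y_1,\dots,y_{I-1}$ and the remaining mass to $y_I$.

The balls $B(y_i,\delta)$ are disjoint. For $\sigma\in\{1,2\}^I$, let $f_\sigma$ equal $\sigma_i$ on $B(y_i,\delta)$ and $1$ outside these balls. Each $(\mu,f_\sigma)$ has margin $\delta$. Choose $\sigma$ uniformly at random. If $y_i$ is not in the sample, then $\Mix_m(X)\subset\Mix_m(Y\setminus\{y_i\})$ misses $B(y_i,\delta)$. The learner's input is then independent of $\sigma_i$, so it errs at $y_i$ with probability at least $1/2$. Since $(1-p)^n\ge1/e$, its expected error is at least
\[
\frac12(I-1)\,p\,(1-p)^n\ \ge\ \frac1{2e}\min\Bigl\{1,\frac{I-1}{n+1}\Bigr\}.
\]
As $1/(2e)>1/10$, error at most $1/10$ forces $I-1<n+1$. Together with the upper bound, this gives \eqref{eq:NI}.

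\paragraph{Maximum-margin labels}
For Remark~\ref{rem:maxmargin}, take $Y$ to be $(m,4\delta)$-intrusion-free. Move half of the mass of each $y_i$ to the uniform measure on the sphere of radius $2\delta$ about $y_i$, and keep the same $f_\sigma$. Every point of every sphere is at distance at least $2\delta$ from $Y$. So the spheres have class $1$ and the task has margin $\delta$.

A point of $B(y_i,\delta)$ has $y_i$ as its unique nearest support point. A point outside all these balls is at least as close to each sphere as to its center. Hence $f_\sigma$ is the maximum-margin classifier, with ties given to class $1$.

If no sample comes from $y_i$ or its sphere, then all mixed points lie within $2\delta$ of $\Mix_m(Y\setminus\{y_i\})$, and so they miss $B(y_i,\delta)$. The previous argument applies, with test mass $p/2$ at $y_i$. \qed

\subsection{Lemma used for proving Theorems~\ref{thm:pair} and~\ref{thm:many}}

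\begin{lemma}\label{lem:phi}
Let $X\subset\R^d$ be finite, let $0<\eps<1$, and put $D=6/\eps$. There is $X'\subset X$ with $|X'|\ge|X|^{1-\eps}$ and with the following property. For every $r>0$ there are a function $\phi_r:X'\to[0,D^2r^2]$ and vectors $v_r(y)$, $y\in X'$, of norm at most $1$, such that all $x,y\in X'$ with $\|x-y\|\le r$ satisfy
\begin{align}
\phi_r(x)-\phi_r(y)&=\|x-y\|^2-2Dr\,\langle x-y,v_r(y)\rangle,\label{eq:id}\\
|\phi_r(x)-\phi_r(y)|&\le2Dr\,\|x-y\|.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Since $2e/D<\eps$, Lemma~\ref{lem:NT} gives a subset $X'$ of the required size and an ultrametric $u$ on $X'$ with $\|x-y\|\le u(x,y)\le D\|x-y\|$. The relation $u(x,y)\le Dr$ is an equivalence relation. Its classes have Euclidean diameter at most $Dr$, and points at distance at most $r$ lie in the same class.

Choose a representative of each class, and let $o_r(x)$ be the representative of the class of $x$. Define
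\[
\phi_r(x)=\|x-o_r(x)\|^2,\qquad v_r(y)=\frac{o_r(y)-y}{Dr}.
\]
If $\|x-y\|\le r$, then $x$ and $y$ have the same representative $o$. Expanding $\|(x-y)-(o-y)\|^2$ gives \eqref{eq:id}. Writing $\phi_r(x)-\phi_r(y)=\langle x-y,(x-o)+(y-o)\rangle$ gives \eqref{eq:lip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}

Take $X'$ and $D$ from Lemma~\ref{lem:phi}. We color $X'$ with at most $\delta^{-8\log_2(2L)}$ colors so that every color class is $(2,\delta)$-intrusion-free. The largest class is then the required set.

\paragraph{Step 1: define the coloring}
For integers $i\ge0$, put
\[
K_i=K^{2^i},\qquad q_i=\sqrt{K_i},\qquad M_i=\lceil2K_i^2\rceil+1.
\]
Note that $q_i\ge100/\eps>16D$. Call $i$ \emph{active} if $K_i\delta\le1$. For active $i$, let
\[
\mathcal R_i=\{q_i^{-j}:\ j\ge0\text{ an integer},\ q_i^{-j}\ge K_i\delta\}.
\]
The color of $x\in X'$ is the list, over all active $i$ and all $r\in\mathcal R_i$, of the two values
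\[
\mathrm{head}_{i,r}(x)=\Bigl\lfloor\frac{2q_i^2\,\phi_r(x)}{r^2}\Bigr\rfloor,
\qquad
\mathrm{tail}_{i,r}(x)=\Bigl\lfloor\frac{\phi_r(x)}{Dr\delta}\Bigr\rfloor\bmod M_i.
\]

\paragraph{Step 2: count the colors}
A head takes at most $2q_i^2D^2+1\le q_i^4/3$ values. A tail takes at most $M_i\le3q_i^4$ values. So each pair $(i,r)$ contributes a factor of at most $q_i^8$.

The condition $q_i^{-j}\ge K_i\delta$ means $j+2\le\log_{q_i}(1/\delta)$. Hence $|\mathcal R_i|\le\log_{q_i}(1/\delta)$, and each active $i$ contributes a factor of at most $\delta^{-8}$. Finally, $i$ is active exactly when $2^i\le L$, so there are at most $1+\log_2L=\log_2(2L)$ active indices.

\paragraph{Step 3: rule out intrusion in a color class}
Suppose that $x,y,w$ have the same color, that $x\ne y$ and $w\ne y$, and that
\[
z=(1-\lambda)x+\lambda w,\qquad0\le\lambda\le1,\qquad\|z-y\|<\delta.
\]
Put $s=\|x-y\|$ and $t=\|w-y\|$. By symmetry we may assume $s\le t$, so that $K\delta\le s\le t\le1$.

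Choose $i$ with $K_i\delta\le s<K_i^2\delta$. This index is active. Write $q=q_i$, and choose $r=q^{-j}$ with $j\ge0$ and $r/q<t\le r$. Since $r\ge s\ge K_i\delta$, we have $r\in\mathcal R_i$. Both $x$ and $w$ are within $r$ of $y$, so \eqref{eq:id} and \eqref{eq:lip} apply to them.

The heads of $w$ and $y$ agree. Therefore
\begin{equation}\label{eq:far}
|\phi_r(w)-\phi_r(y)|<\frac{r^2}{2q^2}<\frac{t^2}2.
\end{equation}
By \eqref{eq:lip}, $|\phi_r(x)-\phi_r(y)|\le2Drs<2K_i^2\cdot Dr\delta$. So the integers $\lfloor\phi_r(x)/(Dr\delta)\rfloor$ and $\lfloor\phi_r(y)/(Dr\delta)\rfloor$ differ by less than $2K_i^2+1\le M_i$. They are congruent modulo $M_i$ because the tails agree, and hence they are equal. Therefore
\begin{equation}\label{eq:near}
|\phi_r(x)-\phi_r(y)|<Dr\delta.
\end{equation}

Now average \eqref{eq:id} for $x$ and for $w$ with weights $1-\lambda$ and $\lambda$. By \eqref{eq:far} and \eqref{eq:near},
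\begin{align*}
(1-\lambda)s^2+\lambda t^2
&=(1-\lambda)\bigl(\phi_r(x)-\phi_r(y)\bigr)+\lambda\bigl(\phi_r(w)-\phi_r(y)\bigr)+2Dr\langle z-y,v_r(y)\rangle\\
&\le Dr\delta+\frac{\lambda t^2}2+2Dr\delta.
\end{align*}
Thus $\lambda t^2\le6Dr\delta\le6Dqt\delta$, which gives $\lambda t\le6Dq\delta$.

The identity $(1-\lambda)(x-y)=(z-y)-\lambda(w-y)$ gives $(1-\lambda)s\le\delta+\lambda t$. Adding $\lambda s\le\lambda t$, we obtain
\[
s\ \le\ \delta+2\lambda t\ \le\ 13Dq\delta\ <\ q^2\delta\ =\ K_i\delta.
\]
This contradicts the choice of $i$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

Take $X'$ and $D$ from Lemma~\ref{lem:phi}, so that $K=3(3Dq)^{m-1}$ and $T=2D/\delta$. Put $r_j=q^{-j}$ for integers $j\ge0$.

\paragraph{Step 1: define the coloring and count the colors}
Color $x\in X'$ by the list of integers $\lfloor\phi_{r_j}(x)/(Dr_j\delta)\rfloor$, over all $j$ with $r_j\ge\delta$. The $j$-th entry takes at most $Dr_j/\delta+1\le Tq^{-j}$ values. So the logarithm of the number of colors is at most
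\[
\sum_{j\ge0}\max\{0,\log T-j\log q\}\ \le\ \log T+\frac{(\log T)^2}{2\log q}.
\]
It remains to show that each color class is $(m,\delta)$-intrusion-free.

\paragraph{Step 2: bound the contribution of each scale}
Suppose that $y,x_1,\dots,x_m$ have the same color, that every $x_i\ne y$, and that a convex combination $z=\sum_i\lambda_ix_i$ satisfies $\|z-y\|<\delta$. Repeated points and zero weights are allowed. Put $t_i=\|x_i-y\|\in[K\delta,1]$, and say that $i$ has level $j$ if $r_{j+1}<t_i\le r_j$.

Let $j_1<\dots<j_h$ be the levels that occur, so that $h\le m$. Let $S_\ell$ be the sum of $\lambda_it_i$ over the indices of levels $j_1,\dots,j_\ell$. Then $S_0=0$ and
\begin{equation}\label{eq:total}
S_h=\sum_i\lambda_it_i\ge K\delta.
\end{equation}

Fix $1\le\ell\le h$, and write $r=r_{j_\ell}\ge\delta$ and $v=v_r(y)$. Equality of colors gives $|\phi_r(x_i)-\phi_r(y)|<Dr\delta$. Hence, by \eqref{eq:id},
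\[
\langle x_i-y,v\rangle\ \ge\ \frac{t_i^2}{2Dr}-\frac\delta2\qquad\text{whenever }t_i\le r.
\]
For indices of level $j_\ell$, the right side is at least $t_i/(2Dq)-\delta/2$. For indices of larger level, it is at least $-\delta/2$. For indices of smaller level, we use $\langle x_i-y,v\rangle\ge-t_i$. Summing with weights $\lambda_i$ gives
\[
\delta\ >\ \langle z-y,v\rangle\ \ge\ \frac{S_\ell-S_{\ell-1}}{2Dq}-\frac\delta2-S_{\ell-1}.
\]
Rearranging, $S_\ell+\frac32\delta\le(1+2Dq)(S_{\ell-1}+\frac32\delta)$. By induction,
\begin{equation}\label{eq:rec}
S_\ell+\tfrac32\delta\ \le\ \tfrac32\delta\,(3Dq)^\ell\qquad(0\le\ell\le h).
\end{equation}

\paragraph{Step 3: derive a contradiction}
If $h\le m-1$, then \eqref{eq:rec} gives $S_h<K\delta/2$, contradicting \eqref{eq:total}. If $h=m$, the last level contains exactly one index $i$. The triangle inequality then gives $\lambda_it_i\le S_{m-1}+\delta$. So $S_m\le2S_{m-1}+\delta\le K\delta-2\delta$ by \eqref{eq:rec}, which again contradicts \eqref{eq:total}. \qed

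\subsection{Proof of Corollary~\ref{cor:domain}}

Let $X$ be a largest $2K\delta$-separated subset of $\cX$. By \eqref{eq:NI}, we have $|X|\ge N_1(\cX,2K\delta)/10$ and $N_m(\cX,\delta)+2\ge I_m(\cX,2\delta)$.

For (a), apply Theorem~\ref{thm:pair} to $X$ with $2\delta$ in place of $\delta$. Its parameter $L$ satisfies $2L\le\log_2(1/\delta)$, because $K\ge4$.

For (b), apply Theorem~\ref{thm:many} with $q=2$ and with $2\delta$ in place of $\delta$. Then $T=6/(\eps\delta)\ge4$, so $1+\frac12\log_2T\le\log_2T$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

By \eqref{eq:NI}, it suffices to bound the exponent of $I_m(\BB^d,\delta)$. Constants in this proof do not depend on $\delta$. For $0<a\le1$, the ball contains an $a$-separated set of size $\Omega(a^{-d})$.

\paragraph{Lower bound for pairs}
For $d=2,3$ the claimed bound is negative. For $d\ge4$, fix $\eps$ and take $K=\delta^{-4/d}$, so that $L=d/4$. For small $\delta$, Theorem~\ref{thm:pair} applies to a $K\delta$-separated set of size $\Omega(\delta^{-(d-4)})$. It gives
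\[
\underline a(d,2)\ \ge\ (1-\eps)(d-4)-8\log_2(d/2).
\]
As $\eps\to0$, the right side tends to $d+4-8\log_2d$.

\paragraph{Lower bound for general $m$}
Example~\ref{ex:sphere} gives $\underline a(d,m)\ge(d-1)/2$ for all $m$. For $2\le m\le d+1$, fix $\eps$ and take $q=\delta^{-\eta}$ with $\eta=(2d(m-1))^{-1/2}$. Then $(m-1)\eta<1$, and the separation in Theorem~\ref{thm:many} is $K\delta=\Theta(\delta^{1-(m-1)\eta})$. Also $\log_qT\to1/\eta$ as $\delta\to0$. Hence
\[
\underline a(d,m)\ \ge\ (1-\eps)\,d\,\bigl(1-(m-1)\eta\bigr)-1-\frac1{2\eta}.
\]
As $\eps\to0$, the right side tends to $d-\sqrt{2d(m-1)}-1$.

\paragraph{Upper bound}
Let $2\le m\le d+1$, put $h=m-1$, and let $Y\subset\BB^d$ be $(m,\delta)$-intrusion-free. Partition $\R^{d-h}$ into cubes $Q$ of diameter $\delta/2$. The ball meets $O(\delta^{-(d-h)})$ of the columns $\R^h\times Q$. When $h=d$ there is a single column.

Let $Y'$ be the part of $Y$ in one column, and let $\pi$ be the projection onto $\R^h$. If $y\in Y'$ and $z\in\Mix_m(Y'\setminus\{y\})$, then $z$ lies in the same column, so $\|\pi y-\pi z\|\ge\delta/2$. By Carath\'eodory's theorem in $\R^h$, the points $\pi z$ fill the convex hull of $\pi(Y'\setminus\{y\})$. Hence there is a unit vector $u_y\in\R^h$ with
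\[
\langle u_y,\pi y-\pi x\rangle\ge\delta/2\qquad\text{for all }x\in Y'\setminus\{y\}.
\]
Choose $s_y\ge1$ such that $y^*=\pi y+s_yu_y$ has norm $2$. For distinct $x,y\in Y'$, the inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives
\[
\|y^*-x^*\|^2\ \ge\ 4\langle\pi y-\pi x,\ s_yu_y-s_xu_x\rangle\ \ge\ 4\delta.
\]
So the points $y^*$ are $2\sqrt\delta$-separated on a sphere of radius $2$ in $\R^h$, and $|Y'|=O(\delta^{-(h-1)/2})$. Summing over the columns gives $|Y|=O(\delta^{-(d-m/2)})$.

\paragraph{Consequences}
For $m\ge d+1$ we have $\Mix_m=\Mix_{d+1}$, and the bounds for $m=d+1$ coincide. If $m=o(d)$, the lower bound is $(1-o(1))d$. If $m\ge\beta d$ along a subsequence, for some $0<\beta\le1$, then the upper bound is at most $(1-\beta/2)d$ along that subsequence once $d$ is large. \qed

\subsection{Lemmas used for proving Theorem~\ref{thm:density}}

\begin{lemma}\label{lem:flat}
For every integer $h\ge1$ and every $M>0$, there are $\tau,c_1\in(0,1)$ with the following property. Let $y,x_1,\dots,x_{h+1}$ be independent samples from a probability density bounded by $M$ on $[-\frac12,\frac12]^h$. Then, with probability at least $c_1$, the simplex $\conv(x_1,\dots,x_{h+1})$ has volume at least $\tau$ and all barycentric coordinates of $y$ are at least $\tau$.
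\end{lemma}

\begin{proof}
Fix an integer $G>2^{h+1}hM$ and split the cube into $G^h$ cells of side $1/G$. Call a cell heavy if its probability is at least $G^{-h}/2$. Heavy cells have total probability at least $1/2$, so there are at least $G^h/(2M)$ of them.

For each $\sigma\in\{-1,1\}^h$, the cells split into at most $hG^{h-1}$ diagonal chains in direction $\sigma$. Each chain has at most one last heavy cell. Since $2^hhG^{h-1}<G^h/(2M)$, some heavy cell $Q$ is last for no $\sigma$. For each $\sigma$, let $Q_\sigma$ be a heavy cell beyond $Q$ in direction $\sigma$.

If $y\in Q$ and $x_\sigma\in Q_\sigma$ for all $\sigma$, then $x_\sigma-y$ lies in the closed orthant with signs $\sigma$. No linear functional is positive on all of these vectors, so $y\in\conv\{x_\sigma\}$. Thus a sample lies in the convex hull of $2^h$ further samples with probability at least $(G^{-h}/2)^{2^h+1}$. By Carath\'eodory's theorem and a union bound,
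\[
\PP\bigl(y\in\conv(x_1,\dots,x_{h+1})\bigr)\ge2c_1
\]
for some $c_1=c_1(h,M)>0$.

Let $F_\tau$ be the set of tuples in the cube for which $y$ lies in the simplex, but the volume or some barycentric coordinate is less than $\tau$. As $\tau\downarrow0$, the sets $F_\tau$ decrease to a Lebesgue null set. The probability of $F_\tau$ is at most $M^{h+2}$ times its Lebesgue measure. So it is at most $c_1$ for a suitable $\tau=\tau(h,M)$.
\end{proof}

Let $H_{\tau,\delta}$ be the set of tuples $(y,x_1,\dots,x_m)$ such that $\|y-\sum_i\lambda_ix_i\|<\delta$ for some weights $\lambda_i\ge\tau$ with sum $1$.

\begin{lemma}\label{lem:count}
Let $2\le m\le d$, $\ell=d-m+1$ and $\Lambda,\beta>0$. There are $\tau,c_2>0$, depending only on $d,\Lambda,\beta$, such that
\[
\nu^{\otimes(m+1)}(H_{\tau,\delta})\ \ge\ c_2\,\delta^{\ell}
\]
for every $0<\delta\le1$ and every measure $\nu$ on $\BB^d$ with density at most $\Lambda$ and total mass at least $\beta$.
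\end{lemma}

\begin{proof}
Put $h=m-1$ and fix an $h$-dimensional subspace $V$. Partition $V^\perp$, which has dimension $\ell$, into cubes $Q$ of diameter $\delta/2$. At most $C_1\delta^{-\ell}$ of the columns $V+Q$ meet the ball, where $C_1=C_1(d)$. Call a column heavy if its mass is at least $\beta\delta^\ell/(2C_1)$. Heavy columns have total mass at least $\beta/2$.

Restrict $\nu$ to a heavy column, normalize it, and project it onto $V$. Since $Q$ has volume at most $\delta^\ell$, the result has density at most $M=2C_1\Lambda/\beta$. Take $\tau$ and $c_1$ from Lemma~\ref{lem:flat}.

Let $H'$ be the set of tuples in $H_{\tau,\delta}$ whose simplex $\conv(x_1,\dots,x_m)$ has $h$-dimensional volume at least $\tau$. Let $E_V$ be the set of tuples with $\dist(x_i-x_1,V)\le\delta$ for all $i$. Consider a tuple in one column whose projection satisfies the conclusion of Lemma~\ref{lem:flat}. The same barycentric weights reproduce $y$ up to an error of at most $\delta/2$, and projection does not increase volume. So the tuple belongs to $H'\cap E_V$. Summing over heavy columns,
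\begin{equation}\label{eq:columns}
\nu^{\otimes(m+1)}(H'\cap E_V)\ \ge\ c_1\,\frac\beta2\Bigl(\frac{\beta\delta^\ell}{2C_1}\Bigr)^m.
\end{equation}

Now let $V$ be uniformly random, and fix a tuple of $H'$ with all points in $\BB^d$. The $h$ vectors $x_i-x_1$, $2\le i\le m$, have length at most $1$ and span a parallelepiped of volume at least $\tau$. So every unit vector in their span $W$ is a combination of them with coefficients bounded in terms of $h$ and $\tau$. If the tuple lies in $E_V$, it follows that $V$ is within distance $O(\delta)$ of $W$ in the Grassmannian of $h$-dimensional subspaces. This Grassmannian has dimension $h\ell$, so the event has probability $O(\delta^{h\ell})$, with a constant depending only on $d$ and $\tau$.

Averaging \eqref{eq:columns} over $V$ gives $\nu^{\otimes(m+1)}(H')\ge c_2\delta^{m\ell-h\ell}=c_2\delta^\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:density} and Remark~\ref{rem:density}}

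Put $\ell=d-m+1$.

\paragraph{Part (a)}
We show that $O(\delta^{-\ell/m})$ samples suffice for
\begin{equation}\label{eq:goal}
\E\,\mu\{y:\ \dist(y,\Mix_m(X))\ge\delta\}\le\eps.
\end{equation}
This uses only the density bound. Applying it with $\delta/2$ in place of $\delta$, and using \eqref{eq:cover} with $\rho=\delta/4$, proves (a).

Take $\tau$ and $c_2$ from Lemma~\ref{lem:count} with $\beta=\eps/2$, and write $H=H_{\tau,\delta}$. Let $b=\lceil\delta^{-\ell/m}\rceil$. Reveal the sample in batches, each made of $m$ groups of $b$ points. Let $U_j$ be the set of points of $\BB^d$ at distance at least $\delta$ from all $m$-point mixes of the first $j$ batches. These sets decrease with $j$.

Consider batch $j+1$. For a fixed $y$, let $Z_y$ count the ways to choose one point $x_i$ from each group so that $(y,x_1,\dots,x_m)\in H$. Suppose $y$ and all but one of the $x_i$ are fixed. Membership in $H$ forces the remaining point to lie within $\delta/\tau$ of the affine span of the fixed points, which has dimension at most $m-1$. By the density bound, this has probability at most $C_2\delta^\ell$, where $C_2=C_2(d,\Lambda,\tau)$.

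Of two different choices, the second uses a sample that the first does not. Conditioning on all the other samples, we get
\[
\E Z_y^2\ \le\ \E Z_y\,(1+C_2b^m\delta^\ell).
\]
By the Cauchy--Schwarz inequality, $\PP(Z_y>0)\ge\E Z_y/(1+C_2b^m\delta^\ell)$.

Condition on the first $j$ batches and suppose $\mu(U_j)\ge\eps/2$. Lemma~\ref{lem:count}, applied to the restriction of $\mu$ to $U_j$, gives $\int_{U_j}\E Z_y\,d\mu(y)\ge c_2b^m\delta^\ell$. A point $y$ with $Z_y>0$ is not in $U_{j+1}$. Since $b^m\delta^\ell\ge1$, the conditional expectation of $\mu(U_j)-\mu(U_{j+1})$ is at least
\[
\frac{c_2b^m\delta^\ell}{1+C_2b^m\delta^\ell}\ \ge\ \frac{c_2}{1+C_2}\ =:\ c_3.
\]
The total decrease over $J$ batches is at most $1$. Hence $c_3J\,\PP(\mu(U_J)\ge\eps/2)\le1$. With $J=\lceil2/(c_3\eps)\rceil$ we obtain $\E\mu(U_J)\le\eps$. This proves \eqref{eq:goal} with $Jmb=O(\delta^{-\ell/m})$ samples.

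\paragraph{Part (b)}
Let $Y=4\delta\mathbb Z^d\cap B(0,1/4)$, and let $\mu$ be uniform on the union of the balls $B(y,\delta)$, $y\in Y$. For small $\delta$, this union lies in $\BB^d$ and $|Y|=\Theta(\delta^{-d})$. So the density is bounded by some $\Lambda_0(d)$. Give the disjoint balls $B(y,2\delta)$ independent uniform labels in $\{1,2\}$, and label the rest of $\R^d$ by $1$. Each resulting task has margin $\delta$.

Consider a simplex of dimension at most $m-1$ and diameter at most $1$. Its $4\delta$-neighborhood has volume $O(\delta^\ell)$, so the simplex meets $O(\delta^{\ell-d})$ of the balls $B(y,2\delta)$. The set $\Mix_m(X)$ is a union of at most $n^m$ such simplices. If $n\le c\,\delta^{-\ell/m}$ with $c$ small, it therefore misses at least half of the balls. The labels of the missed balls are independent of the learner's input, so the expected error is at least $1/4$.

\paragraph{Remark~\ref{rem:density}}
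Use the construction of part (b), with $Y$ replaced by a largest $(2,4\delta)$-intrusion-free subset of $\frac12\BB^d$. By the proof of Theorem~\ref{thm:exp} and scaling, $|Y|\ge\delta^{-(d-8\log_2d)+o(1)}$. The density is $O(\delta^{-d}/|Y|)$, as claimed.

If no sample falls in $B(y,\delta)$, then all pairwise mixes lie within $\delta$ of $\Mix_2(Y\setminus\{y\})$, and so they miss $B(y,2\delta)$. The expected error is therefore at least $\frac12(1-n/|Y|)$. Error at most $1/10$ requires $n\ge\frac45|Y|$. \qed

\subsection{Proof of Proposition~\ref{prop:balanced}}

The lower bound in Appendix~\ref{app:char} holds unchanged when both the learner and the definition of intrusion-freeness use only the allowed mixes. So it suffices to find $\delta^{-(d-2)+o(1)}$ points of $\BB^d$, each at distance at least $\delta$ from all allowed mixes of the others.

Fix $\eps,\eta\in(0,1)$, and put $D=6/\eps$ and $q=\delta^{-\eta}$. For small $\delta$, take a $(5Dq\delta/\tau)$-separated set $X\subset\BB^d$ of size $\Omega(\delta^{-(1-\eta)d})$, and apply Lemma~\ref{lem:phi}. Color $x\in X'$ by the integers $\lfloor2q^2\phi_r(x)/(\tau r^2)\rfloor$, over all $r=q^{-j}\ge\delta$ with $j\ge0$. There are at most $1+1/\eta$ radii, so the number of colors is $O(\delta^{-2(1+\eta)})$.

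Suppose that $y$ and some points $x_i\ne y$ have the same color, and that a convex combination $z=\sum_i\lambda_ix_i$ with all $\lambda_i\ge\tau$ satisfies $\|z-y\|<\delta$. Let $t=\max_i\|x_i-y\|$, and choose $r=q^{-j}$ with $r/q<t\le r$. Equality of colors gives $|\phi_r(x_i)-\phi_r(y)|<\tau t^2/2$ for all $i$. Averaging \eqref{eq:id},
\[
\tau t^2\ \le\ \sum_i\lambda_i\|x_i-y\|^2\ \le\ \frac{\tau t^2}2+2Dr\delta\ \le\ \frac{\tau t^2}2+2Dqt\delta.
\]
Thus $t\le4Dq\delta/\tau$, which contradicts the separation of $X$.

The largest color class has size $\Omega(\delta^{-(1-\eps)(1-\eta)d+2(1+\eta)})$. Letting $\eps,\eta\to0$ completes the proof. \qed

\section{Mathematical result from \citet{naor2012}}

An ultrametric is a metric $u$ with $u(x,z)\le\max\{u(x,y),u(y,z)\}$ for all $x,y,z$. The following is Theorem~1.2 of \citet{naor2012}, combined with the estimate on its exponent that is stated directly after it.

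\begin{lemma}\label{lem:NT}
Let $D>2$ and let $(X,d_X)$ be a finite metric space. There are a subset $X'\subset X$ with $|X'|\ge|X|^{1-2e/D}$ and an ultrametric $u$ on $X'$ such that
\[
d_X(x,y)\ \le\ u(x,y)\ \le\ D\,d_X(x,y)\qquad\text{for all }x,y\in X'.
\]
\end{lemma}

\end{document}
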